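# Global Convergence of Wide Multilayer Perceptrons with a Degenerating Tangent Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terjék and González-Sánchez (2022) proved that gradient descent trains a wide multilayer perceptron to a global optimum, assuming that the smallest eigenvalue of its neural tangent kernel stays away from zero as the width $m$ grows. We show that this assumption fails for their model as soon as the number of samples $d$ exceeds $k+1$, where $k$ is the input dimension. We then prove global linear convergence without it $(i)$ at every depth and for all of their losses, if the temperature of the activation exceeds a constant independent of $m$, and $(ii)$ for one hidden layer, analytic losses and almost every dataset, with no condition on the temperature. In the second case the training time is of exact order $m/\sqrt{\log m}$, whereas the linearized network needs at least order $m$ steps. The results allow any $d$ for activations such as ELU, and $d\le(k+1)(k+2)/2$ for smooth rectifiers such as GELU.

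## 1 Introduction

Most proofs that gradient descent (GD) reaches a global optimum of a neural network have two steps. First, the neural tangent kernel (NTK) is shown to be well conditioned at initialization. Second, the kernel is shown to move by less than its smallest eigenvalue, a behavior known as lazy training (Jacot et al., 2018; Chizat et al., 2019). Terjék and González-Sánchez (2022), henceforth TG, carried out the second step for a deep multilayer perceptron (MLP) with biases and for general losses. Their main result (TG, Theorem 4.9) gives linear convergence with a learning rate independent of the width. The first step is a hypothesis of that theorem (TG, Assumption 4.7), and proving it is the first problem that they leave open.

We settle this problem in the negative. The arguments of the activations in their MLP are of order $m^{-1/2}$, so the network is nearly affine at initialization. Consequently the hypothesis cannot hold for more than $k+1$ samples. We show that GD converges beyond this threshold nevertheless. At every depth, the small eigenvalues of the NTK survive on a ball of radius proportional to $\sqrt m$, far outside the reach of perturbation bounds. This suffices when the activation is sufficiently curved. For one hidden layer no such condition is needed, because neurons from the Gaussian tail grow rapidly and end every plateau of the loss before the other neurons have moved appreciably.

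Subsection 1.1 lists our contributions and Section 2 fixes notation. Section 3 contains two tools that do not refer to networks. Section 4 presents the model and the theorems. We discuss earlier work in Section 5 and the remaining restrictions in Section 6. Full proofs are in the appendices.

### 1.1 Contributions

- The exact order of the smallest NTK eigenvalue at every depth, which refutes the assumption of TG for $d>k+1$ (Theorem 4.3).
- Global linear convergence at every depth and for every loss of TG, with no assumption on the NTK, above a temperature independent of the width (Theorem 4.4).
- Global linear convergence for the unmodified model with one hidden layer on almost every dataset, with matching bounds on the training time (Theorem 4.7).
- A proof that this last convergence is not lazy: the network fits the data before its linearization can.

## 2 Preliminaries

Vectors and parameters carry the Euclidean norm, and matrices the operator norm. We write $\|\cdot\|_F$ for the Frobenius norm, $B(x,R)$ for the closed ball and $\tilde x=(x,1)$. The letters $c,C$ denote positive constants that may change between occurrences. They never depend on the width, the temperature or the iteration.

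A *loss* is a function $\mathcal L:(\mathbb R^l)^d\to[0,\infty)$ with infimum $0$ that has a Lipschitz gradient and satisfies the Polyak-Łojasiewicz (PL) condition. Thus
$$c\mathcal L\le\|\nabla\mathcal L\|^2\le C\mathcal L .$$
Every loss functional of TG over $d$ samples is of this form after subtracting its infimum. If $y$ is the only minimizer, then $\mathcal L(f)\ge c\|f-y\|^2$ (Karimi et al., 2016, Theorem 2).

We use *definable* to mean globally subanalytic, and rely on the following standard facts (van den Dries and Miller, 1996).

- Semialgebraic functions and restrictions of analytic functions to closed balls are definable. First order formulas preserve definability.
- A definable set is a finite union of connected definable $C^1$ manifolds. In particular, it is Lebesgue null or has interior.
- A definable function on an open set is $C^1$ on a dense open subset.
- A definable family of nonempty sets has a definable selection.

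## 3 Descent and Blow-Up

The results of this section are proved in Appendix A. The first is a standard path length argument (Polyak, 1963; Oymak and Soltanolkotabi, 2019).

**Lemma 3.1.** *Let $F\ge0$ be $C^1$, let $\theta_{t+1}=\theta_t-\alpha\nabla F(\theta_t)$ and put $g_t=\|\nabla F(\theta_t)\|$. Suppose that, for a set $\Omega$ and a constant $c_\alpha>0$,*
$$F(\theta_{t+1})\le F(\theta_t)-c_\alpha g_t^2\quad\text{whenever }\theta_t\in\Omega\text{ and }F(\theta_t)\le F(\theta_0).\tag{1}$$
*Let $\theta_0,\dots,\theta_{t-1}\in\Omega$.*

*(a) We have $\sum_{s<t}g_s^2\le F(\theta_0)/c_\alpha$ and $\|\theta_t-\theta_0\|\le\alpha\sqrt{tF(\theta_0)/c_\alpha}$.*

*(b) Suppose that $B(\theta_t,R)\subset\Omega$ and that $\|\nabla F\|\ge\omega\sqrt F$ on $B(\theta_t,R)\cap\{F\le F(\theta_t)\}$. If $R'=2\alpha\sqrt{F(\theta_t)}/(c_\alpha\omega)\le R$, then the rest of the trajectory has length at most $R'$, and $F(\theta_{s+1})\le(1-c_\alpha\omega^2)F(\theta_s)$ for $s\ge t$.*

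The second tool concerns gradient ascent on a $3$-homogeneous function, perturbed by a field that is small only on average in time. Such a perturbation can stop a prescribed trajectory from blowing up. We show that it cannot stop too many of them.

**Proposition 3.2 (Robust blow-up).** *Let $Q:\mathbb R^{k+1}\to\mathbb R^l$ be nonzero, semialgebraic and positively $2$-homogeneous, with Lipschitz Jacobian. Suppose that $Q$ is $C^2$ near every maximizer of $\|Q\|$ on the unit sphere, and put $E(a,w)=\langle a,Q(w)\rangle$. There are $\eta,c,C,\nu_0>0$, depending only on $Q$, with the following property.*

*Let $P_s$, $s\in[0,1]$, be vector fields, piecewise constant in $s$, with $P_s(0)=0$. Suppose that $P_s$ is $\zeta(s)(1+\rho)$-Lipschitz on $B(0,\rho)$ for every $\rho$, where $\int_0^1\zeta\le\eta$. Then there is $S\in[\frac12,1]$ such that for every integer $\nu>\nu_0$ there is a compact set $W\subset B(0,C)\subset\mathbb R^{k+1}$ of volume at least $ce^{-3\nu/2}$ as follows. For $w\in W$, the solution of*
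$$z'=\nabla E(z)+P_s(z),\qquad z(0)=(0,w)$$
*exists up to the time $s_\nu=S(1-e^{-\nu})$ and satisfies*
$$\|z(s)\|\le\frac C{S-s}\quad(s\le s_\nu),\qquad\|z(s_\nu)-z(s_{\nu-1})\|\ge ce^\nu .$$

Each of these trajectories has $\int\|z'\|^2\ge ce^{3\nu}$, which outweighs the small volume of $W$.

## 4 Overparameterized Learning

### 4.1 Multilayer Perceptron

Fix a depth $J\ge2$ and widths $m_0=k$, $m_J=l$ and $m_j=\gamma_jm$ for $0<j<J$, where the $\gamma_j$ are fixed positive integers. The parameter is $\theta=(A_1,\dots,A_J)$, and the last column of $A_j\in\mathbb R^{m_j\times(m_{j-1}+1)}$ is the bias. For a *temperature* $\beta\ge1$ let $\phi_\beta(s)=\phi(\beta s)/\beta$ and
$$h_0=x,\qquad N_j=A_j\tilde h_{j-1},\qquad h_j=\phi_\beta(N_j/\sqrt m).$$
The entries of $\theta_0$ are independent $\mathcal N(0,1)$ variables, except that the non-bias entries of $A_J$ are $\mathcal N(0,\frac1m)$. For $\beta=1$ this is exactly the model of TG. Their experiments use GELU with $\beta=16$.

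Given inputs $X=(x_1,\dots,x_d)$ and a loss $\mathcal L$, put $N_X(\theta)=(N_J(x_i,\theta))_{i\le d}$ and $F=\mathcal L\circ N_X$. All layers are trained by GD on $F$ with one learning rate $\alpha$. The NTK is $\partial N_X\partial N_X^*$, up to a factor $1/d$.

As in TG, we assume that $|\phi(s)|\le|s|$ and that $\phi'$ is bounded and Lipschitz. We add a condition at the origin.

**Assumption 4.1.** For some $s_0>0$, the restrictions of $\phi$ to $[0,s_0]$ and $[-s_0,0]$ extend analytically to neighborhoods of these intervals. Moreover,
$$\phi(s)=\phi_1s+q(s)+O(|s|^3),\qquad q(s)=q_\pm s^2\ \text{ for }\pm s\ge0,$$
with $\phi_1\ne0$ and $(q_+,q_-)\ne(0,0)$.

ELU and softsign satisfy this with $q_+\ne q_-$. The examples of TG (GELU, Softplus$-\log2$, SiLU and Mish) satisfy it with $q_+=q_-$.

**Definition 4.2.** The inputs $X$ are *admissible* if the functions $w\mapsto q(\langle w,\tilde x_i\rangle)$ are linearly independent. We write $Q_p(w)=\sum_ip_i\,q(\langle w,\tilde x_i\rangle)$.

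If $q_+\ne q_-$, then any distinct inputs are admissible, because the $i$-th function fails to be $C^2$ exactly on the hyperplane $\tilde x_i^\perp$ and these hyperplanes differ. If $q_+=q_-$, then admissibility means linear independence of the matrices $\tilde x_i\tilde x_i^\top$. Matrices of this form span the symmetric matrices, so almost every $X$ is admissible when $d\le(k+1)(k+2)/2$. For $k=784$ this bound is $308505$.

### 4.2 Conditioning of the NTK

Let $\Pi$ be the orthogonal projection onto $\{p\in(\mathbb R^l)^d:\sum_ip_i\tilde x_i^\top=0\}$. Its kernel consists of the label vectors produced by affine maps.

**Theorem 4.3.** *Let $X$ be admissible and $\epsilon>0$. There are $\sigma_0,\varrho,c,C,M>0$ such that, for $m\ge M$ and $1\le\beta\le\sigma_0\sqrt m$, the following holds with probability at least $1-\epsilon$. For all $\theta\in B(\theta_0,\varrho\sqrt m)$ and all $p\in(\mathbb R^l)^d$,*
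$$\|\partial N_X(\theta)^*p\|\ge c\Big(\Big\|\sum_ip_i\tilde x_i^\top\Big\|+\frac\beta{\sqrt m}\|p\|\Big).\tag{2}$$
*Moreover,*
$$\|\Pi\,\partial N_X(\theta_0)\|\le C\beta/\sqrt m .\tag{3}$$
*The bound (3) needs neither admissibility nor Assumption 4.1.*

The proof is in Appendix B. At initialization, the smallest NTK eigenvalue is therefore of order $1$ for affinely independent inputs and of order $\beta^2/m$ for all other admissible inputs. If $d>k+1$ and $\beta$ is fixed, then (3) shows that it tends to zero in probability for every $X$, and hence also for random $X$. In that case Assumption 4.7 of TG holds for no failure probability $\epsilon_\lambda<1$.

### 4.3 Convergence at Every Depth

**Theorem 4.4 (Convergence of GD for deep networks).** *Let $J\ge2$, let $X$ be admissible, let $\mathcal L$ be any loss and let $\epsilon>0$. There is $L>0$ such that for every $\alpha\in(0,\frac2L)$ there are $\beta_0,\sigma_0,c,C,M>0$ as follows. If $m\ge M$ and $\beta_0\le\beta\le\sigma_0\sqrt m$, then with probability at least $1-\epsilon$,*
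$$F(\theta_t)\le(1-c\beta^2/m)^tF(\theta_0)\qquad\text{for all }t\ge0,$$
*and $\theta_t$ converges to a global optimum $\theta_*$ with $\|\theta_*-\theta_0\|\le C\sqrt m/\beta$.*

*Proof.* By Lemma B.1, $F(\theta_0)\le C$ and (1) holds on $\Omega=B(\theta_0,\varrho\sqrt m)$. By (2) and the PL condition, $\|\nabla F\|\ge c\beta m^{-1/2}\sqrt F$ on $\Omega$. Apply Lemma 3.1(b) with $t=0$. It has $R'\le C\sqrt m/\beta$, which is at most $\varrho\sqrt m$ when $\beta_0$ is large. ∎

The threshold $\beta_0$ does not depend on the width. So a single activation $\phi_\beta$ from the class of TG works for all large $m$.

### 4.4 Generic Datasets

From now on $J=2$ and $\beta=1$. Other fixed temperatures are included, since $\phi_\beta$ also satisfies our assumptions. Denote the rows of $A_1$ by $w_n$, the non-bias columns of $A_2$ by $a_n$ and its bias by $b$. We take
$$\mathcal L(f)=\Lambda(f-y),$$
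where $\Lambda$ is a fixed real analytic loss whose only minimizer is $0$. It need not be convex. For least squares, $y$ is the label vector. For the regularized classification loss of TG, varying $y$ amounts to adding an offset to the logits.

To describe plateaus of the loss independently of the width, we consider networks of all sizes at once.

**Definition 4.5.** A *configuration* is a tuple $\vartheta=(b,(a_n,u_n)_n)$ with any finite number of neurons, such that $|\langle u_n,\tilde x_i\rangle|\le s_0$ for all $n,i$. Its output and its *defect* in the direction $p$ are
$$\Phi(\vartheta)=\Big(b+\sum_na_n\phi(\langle u_n,\tilde x_i\rangle)\Big)_{i\le d},\qquad D(\vartheta,p)=\sum_v\|v\|\,\|\nabla_v\langle p,\Phi(\vartheta)\rangle\|,$$
where $v$ runs over the blocks $b$, $a_n$ and $u_n$. Let $\mathcal K_X$ be the set of limits of pairs $(\Phi(\vartheta),p)$ along sequences with $D(\vartheta,p)\to0$. The *plateau set* is
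$$\mathcal Z=\{f:(f,\nabla\mathcal L(f))\in\mathcal K_X\}.$$

**Proposition 4.6.** *The following hold for almost every $(X,y)$ with $X$ admissible.*

*(a) There is $\delta_0>0$ such that $D(\vartheta,p)\ge\delta_0\|p\|$ whenever $\|\Phi(\vartheta)-y\|\le\delta_0$.*

*(b) The loss takes finitely many values on each bounded subset of $\mathcal Z$. Points of $\mathcal Z$ with the same loss have the same gradient $\nabla\mathcal L$.*

*(c) If $f\in\mathcal Z\setminus\{y\}$ and $p=\nabla\mathcal L(f)$, then no maximizer of $\|Q_p\|$ on the unit sphere is orthogonal to any $\tilde x_i$. In particular, Proposition 3.2 applies to $-Q_p$.*

The proof is in Appendix C.

### 4.5 Convergence Without a Temperature Condition

**Theorem 4.7 (Convergence of GD for one hidden layer).** *Let $d>k+1$, and suppose that $q_+\ne q_-$ or $d\le(k+1)(k+2)/2$. For Lebesgue almost every $(X,y)$ and every $\epsilon>0$ there is $L>0$ such that for every $\alpha\in(0,\frac2L)$ there are $c,C,M>0$ as follows. If $m\ge M$, then with probability at least $1-\epsilon$:*

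*(i) GD converges to a global optimum, and for all $t\ge0$,*
$$F(\theta_t)\le C\exp\Big(-\frac{c\sqrt{\log m}}m\,t\Big)F(\theta_0),\qquad\|\theta_t-\theta_0\|\le\frac{C\sqrt m}{(\log m)^{1/4}}.$$

*(ii) The rate is sharp: $F(\theta_t)\ge c$ for all $t\le cm/\sqrt{\log m}$.*

*(iii) Every global optimum is at distance at least $cm^{1/3}$ from $\theta_0$.*

*(iv) The linearization of the network at $\theta_0$ has loss at least $c$ on $B(\theta_0,c\sqrt m)$. GD on the linearization has loss at least $c$ for the first $cm$ steps.*

*Proof sketch.* Suppose that the loss stays above $\delta$ for $Cm/\sqrt{\log m}$ steps. By pigeonholing, there is a long window in which the defect is usually small. Proposition 4.6(b) shows that $\nabla\mathcal L$ is then close, on average, to one nonzero vector. After rescaling, the neurons of initial size a small multiple of $\sqrt{\log m}$ follow the equation of Proposition 3.2. The growth of these neurons dissipates more than the entire initial loss, which is impossible. Once the loss is small, Proposition 4.6(a) supplies a PL inequality with constant of order $\sqrt{\log m}/m$. The full proof is in Appendix D. ∎

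Parts (ii) and (iii) show that the width-independent rate and radius in the theorem of TG are unattainable for these datasets. The learning rate, however, remains independent of the width. By (i) and (iv), the whole trajectory lies in a region where the linearized network does not fit the data.

## 5 Related Work

Our model and losses come from TG, whose analysis builds on Polyak (1963), Oymak and Soltanolkotabi (2019) and Liu et al. (2022). Convergence theorems and NTK bounds for deep networks include those of Du et al. (2019), Nguyen et al. (2021) and Bombari et al. (2022), the last with a nearly minimal number of parameters. In those models the nonlinearity does not fade with the width. This corresponds to the endpoint $\beta\asymp\sqrt m$ of Theorem 4.4, and the new content of that theorem is the range down to constant $\beta$. The temperature plays a role similar to the output scale of Chizat et al. (2019). The proof of (2) uses the small-ball method of Koltchinskii and Mendelson (2015).

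Outside the lazy regime, the closest results are those of Chizat and Bach (2018) and their extension by Petit et al. (2026). They show that if the infinite-width flow converges, then its limit is optimal. The idea of refuting a plateau by exhibiting escaping neurons is due to Chizat and Bach. Unconditional results for shallow networks are known for linearly independent, orthogonal or weakly correlated inputs (Chen et al., 2022; Boursier et al., 2022; Dana et al., 2025). For general architectures, Wang (2026) obtains approximate stationarity. Theorem 4.7 treats discrete GD at finite width and allows arbitrarily many samples in a fixed dimension. It assumes nothing about the trajectory, and it identifies the sharp time scale.

Kunin et al. (2025) describe training from small initialization as a sequence of plateaus, each ended by a growing neuron, and prove this picture for diagonal linear networks. Wang and Yang (2026) construct finite networks that fit earlier than their infinite-width limits.

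Proposition 4.6 adapts the Sard theorem for asymptotic critical values (Kurdyka et al., 2000) and the generic finiteness of critical points of distance functions (Draisma et al., 2016). Carathéodory's theorem is a familiar way to reduce the number of neurons (Bach, 2017). Proposition 3.2 uses similarity variables (Giga and Kohn, 1985) and a shooting argument of Ważewski type.

## 6 Limitations and Future Directions

For $J\ge3$ we do not know whether the condition $\beta\ge\beta_0$ can be removed. Theorem 4.7 removes it for one hidden layer, but needs an analytic loss with a unique minimizer and excludes a null set of datasets. Smooth activations with more than $(k+1)(k+2)/2$ samples, and activations with $q=0$ such as $\tanh$, involve higher Taylor terms and are not covered by our convergence theorems. As in TG, the dataset is fixed while the width grows, and the width threshold is not explicit. We make no claim about generalization.

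## Appendix A. Descent and Blow-Up

*Proof of Lemma 3.1.* Part (a) follows by summing (1) and applying Cauchy-Schwarz. For (b), as long as $\theta_s\in B(\theta_t,R)$ and $F(\theta_s)>0$, the inequality (1) gives the stated contraction and
$$\sqrt{F(\theta_s)}-\sqrt{F(\theta_{s+1})}\ge\frac{c_\alpha g_s^2}{2\sqrt{F(\theta_s)}}\ge\frac{c_\alpha\omega}{2\alpha}\|\theta_{s+1}-\theta_s\|.$$
Summing shows that the path from $\theta_t$ to $\theta_{s+1}$ has length at most $R'$. So the iterates never leave the ball. If $F(\theta_s)=0$, they are constant from then on. ∎

*Proof of Proposition 3.2.* **Step 1: similarity variables.** By the weak type $(1,1)$ maximal inequality, there is $S\in[\frac12,1]$ with $\int_{S-h}^S\zeta\le C\eta h$ for all $h\in(0,S]$. Put $s=S(1-e^{-\xi})$ and $\psi(\xi)=(S-s)z(s)$. Then
$$\psi'=-\psi+\nabla E(\psi)+\tilde P_\xi(\psi),\qquad\tilde P_\xi(\psi)=(S-s)^2P_s\Big(\frac\psi{S-s}\Big).\tag{4}$$
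The field $\tilde P_\xi$ vanishes at $0$ and is $\zeta(s)(1+\rho)$-Lipschitz on $B(0,\rho)$. By the choice of $S$, we have $\int_\nu^{\nu+1}\zeta(s(\xi))\,d\xi\le C\eta$ for every $\nu\ge0$. We call (4) without $\tilde P$ the free equation.

**Step 2: a neighborhood of equilibria.** Let $\kappa>0$ be the maximum of $E$ on the unit sphere, and let $\rho_*=1/(3\kappa)$. Let $\mathcal C$ be the set of points $\rho_*e$ with $e$ a maximizer. The $w$-component of such an $e$ is a positive multiple of a maximizer of $\|Q\|$, so $E$ is $C^2$ near $\mathcal C$.

Homogeneity and maximality give $\nabla E(e)=3\kappa e$, $\nabla^2E(e)e=6\kappa e$, and $\nabla^2E(e)\preceq3\kappa I$ on $e^\perp$. Hence $\mathcal C$ consists of equilibria of the free equation, and $\nabla^2E-I\preceq\frac54I$ on a bounded open neighborhood $\mathcal U$ of $\mathcal C$.

In polar coordinates $\psi=\rho e$, the free equation reads
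$$\rho'=\rho\,(3E(e)\rho-1),\qquad e'=\rho\,\nabla_{\rm sphere}E(e).$$
For $\delta>0$ and $\kappa/(1+\delta)<\kappa'<\kappa$, let
$$\mathcal N=\{\rho e:|\rho/\rho_*-1|\le\delta,\ E(e)\ge\kappa'\}.$$
A semialgebraic $C^1$ function has finitely many critical values, so we may take $\kappa'$ to be a regular value of $E$ on the sphere. Fix $\delta\le\frac1{10}$ so small that free trajectories from $\mathcal N$ stay in $\mathcal U$ for unit time.

The free time-one map sends $\mathcal N$ into the open cone $\{E(e)>\kappa'\}$. It strictly decreases $\rho$ on the inner face $\rho=(1-\delta)\rho_*$, and strictly increases $\rho$ on the outer face $\rho=(1+\delta)\rho_*$.

For small $\eta$, compactness and Grönwall's inequality give the same properties, including staying in $\mathcal U$, for the flow map $\Psi_\nu$ of (4) from time $\nu$ to time $\nu+1$. This holds uniformly in $\nu$. Nearby trajectories in $\mathcal U$ separate at rate at most $\frac54+C\zeta$. So for small $\eta$, the map $\Psi_\nu$ multiplies lengths of curves in $\mathcal N$ by at most $e^{3/2}$.

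Call a curve *crossing* if it lies in $\mathcal N$ and joins the two faces. By the above, the image of a crossing curve under $\Psi_\nu$ contains a crossing subarc.

**Step 3: the first crossing curves.** Let $w_*$ maximize $\|Q\|$ on the unit sphere, and write $Q(w_*)=\mu a_*$ with $\mu>0$ and $\|a_*\|=1$. Then
$$z_*(s)=\Big(\tfrac1{\sqrt2}\tan(\sqrt2\mu s)\,a_*,\ \sec(\sqrt2\mu s)\,w_*\Big)$$
solves $z'=\nabla E(z)$. It blows up at $\lambda_0=\pi/(2\sqrt2\mu)$, and
$$(\lambda_0-s)z_*(s)\to\psi_*=\Big(\frac{a_*}{2\mu},\frac{w_*}{\sqrt2\mu}\Big)\in\mathcal C,$$
where the membership follows from $\kappa=2\mu/(3\sqrt3)$.

The free solution starting at $(0,\lambda w_*)$ is $\lambda e^{-\xi}z_*(\lambda(1-e^{-\xi}))$. Parameterize an interval $I$ of values of $\lambda$ by
$$\lambda(1-e^{-\nu_0})=\lambda_0(1-\omega e^{-\nu_0}),\qquad\omega\in[\tfrac12,2].$$
As $\nu_0\to\infty$, the value of this solution at time $\nu_0$ tends to $\psi_*/\omega$, uniformly in $\omega$. Fix a large integer $\nu_0$. Then the curve $\lambda\mapsto\psi(\nu_0)$ lies in the open cone, and its endpoints are strictly on opposite sides of $\mathcal N$.

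By continuous dependence, this remains true for (4) with small $\eta$ and with initial values $(0,\lambda v)$, where $v$ is any point of a fixed closed spherical cap around $w_*$. These curves are $C$-Lipschitz in $\lambda$, and each contains a crossing subarc.

**Step 4: the volume.** Fix $v$. Step 2 gives nested intervals $I\supset I_{\nu_0}\supset I_{\nu_0+1}\supset\cdots$ such that $\lambda\mapsto\psi(\nu)$ is crossing on $I_\nu$. The length of this curve is at least $2\delta\rho_*$ and at most $Ce^{3\nu/2}|I_\nu|$. Hence $|I_\nu|\ge ce^{-3\nu/2}$.

Let $W$ consist of the points $\lambda v/S$, with $\lambda\in I$ and $v$ in the cap, for which $\psi(\nu_0),\dots,\psi(\nu)\in\mathcal N$. This set is compact, and integration in polar coordinates gives the volume bound. Its trajectories satisfy $\|\psi\|\le C$ on $[0,\nu]$, and
$$\|z(s_\nu)\|-\|z(s_{\nu-1})\|\ge\rho_*e^\nu\big(1-\delta-e^{-1}(1+\delta)\big)\ge ce^\nu.\qquad∎$$

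## Appendix B. Multilayer Perceptron

Put $\sigma=\beta/\sqrt m\le1$ and $q_\sigma(s)=(\phi(\sigma s)-\phi_1\sigma s)/\sigma^2$, where $\phi_1=\phi'(0)$. Then
$$h_j=m^{-1/2}\big(\phi_1N_j+\sigma q_\sigma(N_j)\big),\qquad|q_\sigma(s)|\le Cs^2,\qquad|q_\sigma'(s)|\le C|s|.\tag{5}$$
Under Assumption 4.1 we also have, for all $s$,
$$|q_\sigma(s)-q(s)|\le C\sigma|s|^3,\qquad|q'_\sigma(s)-q'(s)|\le C\sigma s^2.\tag{6}$$
For $\sigma|s|\le s_0$ this is Taylor's theorem, and otherwise it follows from (5).

### B.1 Bounds on the Jacobian

**Lemma B.1.** *For large $m$, the following hold with probability at least $1-\epsilon/2$.*

*(a) At $\theta_0$ we have $F\le C$ and $\|A_J\|_F\le C$. For $j<J$ and all $i$, we have $\|A_j\|\le C\sqrt m$ and $\sum_n|N_j(x_i)_n|^4\le Cm$.*

*(b) On $B(\theta_0,\sqrt m)$, each $\partial N_j(x_i,\cdot)$ is bounded by $C$ and is $C\sigma$-Lipschitz.*

*(c) There is a constant $L$ such that (1) holds on $B(\theta_0,\sqrt m/2)$ for every $\alpha\in(0,\frac2L)$, with $c_\alpha=\alpha(1-\alpha L/2)$.*

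*Proof.* The matrix bounds follow from Vershynin (2018, Theorem 4.4.5) and Markov's inequality. They imply $\|\tilde h_j(x_i)\|\le C$ on $B(\theta_0,\sqrt m)$, and hence $F(\theta_0)\le C$. Given the earlier layers, the entries of $N_j(x_i,\theta_0)$ are centered Gaussians of variance $\|\tilde h_{j-1}(x_i)\|^2$. Markov's inequality now completes (a).

For a parameter direction $\dot\theta=(\dot A_j)_j$,
$$\partial N_j\dot\theta=\dot A_j\tilde h_{j-1}+A_j\,\partial\tilde h_{j-1}\dot\theta,\qquad\partial h_j=m^{-1/2}\operatorname{diag}(\phi'(\sigma N_j))\,\partial N_j.$$
Induction gives $\|\partial N_j\|\le C$ and $\|\partial h_j\|\le C/\sqrt m$. The same formulas give
$$\operatorname{Lip}(\partial N_j)\le C\big(m^{-1/2}+\sigma+\operatorname{Lip}(\partial N_{j-1})\big).$$
Since $\partial N_1$ is constant and $m^{-1/2}\le\sigma$, this proves (b).

For (c), consider a GD step from $\theta$ to $\theta'$ with $F(\theta)\le F(\theta_0)$. It has bounded length, so it stays in $B(\theta_0,\sqrt m)$. Put $f=N_X(\theta)$ and $f'=N_X(\theta')$. Then
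$$\mathcal L(f')\le\mathcal L(f)+\langle\nabla\mathcal L(f),f'-f\rangle+C\|f'-f\|^2 .$$
By (b) and $\|\nabla\mathcal L(f)\|\le C$, the right side is at most $F(\theta)+\langle\nabla F(\theta),\theta'-\theta\rangle+\frac L2\|\theta'-\theta\|^2$ for a constant $L$ independent of $\alpha$. ∎

### B.2 Proof of Theorem 4.3

For $p\in\mathbb R^d$ let $v_j=\sum_ip_i\tilde h_j(x_i,\theta)$. Let $H_j$ be the $m_j\times d$ matrix with columns $q_\sigma(N_j(x_i,\theta))$. By (5),
$$v_0=\sum_ip_i\tilde x_i,\qquad v_j=\Big(m^{-1/2}(\phi_1A_jv_{j-1}+\sigma H_jp),\ \sum_ip_i\Big).\tag{7}$$
Each row of the $A_J$-block of the adjoint Jacobian is the vector $v_{J-1}$ formed from the corresponding output coordinate. We mark values at $\theta_0$ by a superscript $0$.

**Step 1: the upper bound.** If $v_0=0$, then $\sum_ip_i=0$, and Lemma B.1(a) gives $\|v_j^0\|\le C\|v^0_{j-1}\|+C\sigma\|p\|$. Hence $\|v^0_{J-1}\|\le C\sigma\|p\|$. The part of the Jacobian that belongs to the other layers is $A_J^0\,\partial\tilde h_{J-1}$, which has norm at most $C/\sqrt m$. This proves (3).

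For (2), it suffices to prove $\|v_{J-1}\|\ge c(\|v_0\|+\sigma\|p\|)$.

**Step 2: Gram matrices.** Let $\Sigma_j$ be the Gram matrix of the vectors $\tilde h^0_{j-1}(x_i)$. Define positive definite matrices by $G_1=I$ and $G_{j+1}=\gamma_j\phi_1^2G_j+e_{k+1}e_{k+1}^\top$, and put $\Sigma_j^\infty=(\langle\tilde x_i,G_j\tilde x_{i'}\rangle)_{i,i'}$. Apply (5) and Chebyshev's inequality conditionally, one layer at a time. With probability $1-O(m^{-1/2})$, this gives $\|\Sigma_j-\Sigma_j^\infty\|\le C(\sigma+m^{-1/4})$ for all $j$.

**Step 3: a small-ball estimate.** Fix $j<J$ and condition on earlier layers for which $\Sigma_j$ satisfies this bound. Let $g$ be a row of $A_j^0$ and let $Z_i=\langle g,\tilde h_{j-1}^0(x_i)\rangle$. For arbitrary $v\in\mathbb R^{m_{j-1}+1}$ and $p'\in\mathbb R^d$, put
$$U=\sum_ip_i'q_\sigma(Z_i),\qquad Y(v,p')=\phi_1\langle g,v\rangle+U.$$
By Gaussian integration by parts, the squared $L^2$ distance from $U$ to the linear functions of $g$ is
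$$\mathbb EU^2-\langle\mu,\Sigma_j\mu\rangle,\qquad\mu_i=p_i'\,\mathbb Eq_\sigma'(Z_i).$$
By (6), this quadratic form in $p'$ depends continuously on $(\Sigma_j,\sigma)$ up to $\sigma=0$. At $(\Sigma_j^\infty,0)$ it is the squared distance from $Q_{p'}(w)$, $w\sim\mathcal N(0,G_j)$, to the linear functions of $w$. This distance is positive for $p'\ne0$, because $Q_{p'}$ is then nonzero and $2$-homogeneous.

So $\|Y\|_{L^2}\ge c\|p'\|$ if $\sigma_0$ is small and $m$ is large. Also $\|Y\|_{L^2}\ge|\phi_1|\|v\|-C\|p'\|$. Together with (5), these bounds give
$$c\|(v,p')\|\le\|Y\|_{L^2}\le\|Y\|_{L^4}\le C\|(v,p')\|.$$
By the Paley-Zygmund inequality, there is a constant $c_0>0$ with $\mathbb P\big(|Y|\ge c_0\|(v,p')\|\big)\ge3c_0$.

Let $v$ range over a subspace $V$ determined by the earlier layers. These events are unions of two half-spaces in a space of dimension $\dim V+d$, so they form a class of VC dimension at most $C(\dim V+d)$. The expected uniform deviation of their empirical frequencies is at most $C\sqrt{(\dim V+d)/m}$ (Vershynin, 2018, Theorem 8.3.23). If $\dim V\le cm$, the bounded differences inequality shows that with probability at least $1-e^{-cm}$:

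$(\ast)$ For all $v\in V$ and $p'\in\mathbb R^d$, at least $2c_0m$ entries of $\phi_1A_j^0v+H_j^0p'$ have absolute value at least $c_0\|(v,p')\|$.

**Step 4: a family of subspaces.** Let $0<\eta\le c_0$ and $\mathcal V_0=\{\mathbb R^{k+1}\}$. For each $V\in\mathcal V_{j-1}$ and each set $I$ of $\lfloor\eta m\rfloor$ neurons of layer $j$, put into $\mathcal V_j$ the subspace
$$\Big\{\big(m^{-1/2}(\phi_1A_j^0v+H_j^0p')+e,\ b\big):v\in V,\ p'\in\mathbb R^d,\ \operatorname{supp}e\subset I,\ b\in\mathbb R\Big\}.$$
The family $\mathcal V_j$ depends only on the first $j$ layers. It has at most $e^{C\eta\log(1/\eta)m}$ members, each of dimension at most $C\eta m$. Fix $\eta$ small. By a union bound, with probability tending to $1$, property $(\ast)$ holds for every $j<J$ and every $V\in\mathcal V_{j-1}$.

**Step 5: moving the parameters.** Let $\theta\in B(\theta_0,\varrho\sqrt m)$ with $\varrho\le\frac12$. By Lemma B.1, $\|N_j^0(x_i)\|\le C\sqrt m$ and $\|N_j(x_i)-N_j^0(x_i)\|\le C\varrho\sqrt m$. Outside a set $I_j$ of $\lfloor\eta m\rfloor$ neurons, the entries of these vectors are at most $C/\sqrt\eta$ and $C\varrho/\sqrt\eta$ in absolute value, respectively, for all $i$. By (5), the rows of $H_j-H_j^0$ outside $I_j$ have norm at most $C\varrho/\eta$.

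Put $n_j=\|v_j\|+\sigma\|p\|$. We show by induction that some $\hat v_j$ in a member of $\mathcal V_j$ satisfies $\|v_j-\hat v_j\|\le C(\varrho/\eta)n_j$, and that $\|v_j\|\ge cn_{j-1}$ for $j\ge1$.

Take $\hat v_0=v_0$. Given $\hat v_{j-1}$, let $\hat v_j$ agree with $v_j$ on $I_j$ and in the last coordinate, and with $m^{-1/2}(\phi_1A_j^0\hat v_{j-1}+\sigma H_j^0p)$ elsewhere. Then (7) gives
$$\|v_j-\hat v_j\|\le C\varrho\|v_{j-1}\|+C\|v_{j-1}-\hat v_{j-1}\|+C(\varrho/\eta)\sigma\|p\|\le C(\varrho/\eta)n_{j-1}.$$
At least $c_0m$ of the entries provided by $(\ast)$ lie outside $I_j$, so $\|\hat v_j\|\ge c(\|\hat v_{j-1}\|+\sigma\|p\|)$. If $\varrho/\eta$ is small, these bounds yield $\|v_j\|\ge cn_{j-1}$, and both claims follow. Iterating over the layers gives $\|v_{J-1}\|\ge cn_0$, which proves (2). ∎

## Appendix C. Generic Datasets

Multiplying $a_n$ by $\lambda\ge0$ multiplies the contributions of neuron $n$ to both $\Phi$ and $D$ by $\lambda$. By Carathéodory's theorem for cones, for any given $p$ a configuration can be replaced by one with $dl+1$ neurons and the same output and defect. Hence $\mathcal K_X$ can be defined using configurations of this fixed size. It is therefore definable, jointly in $X$.

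We use Puiseux's theorem with parameters (Pawłucki, 1984) in the following form. Let $g(s,t)$ be definable on $I\times(0,1)$, where $I$ is an open interval. Then there are a subinterval $I'$ and $t_0>0$ such that on $I'\times(0,t_0)$ either $g=0$ or
$$g(s,t)=t^{a/b}\,U(s,t^{1/b}).$$
Here $a$ and $b\ge1$ are integers, and $U$ is analytic and nowhere zero near the closure of $I'\times(0,t_0^{1/b})$. In both cases,
$$|\partial_sg|\le C|g|\quad\text{on }I'\times(0,t_0).\tag{8}$$

**Lemma C.1.** *Let $s\mapsto(f(s),p(s))$ be a continuous definable curve in $\mathcal K_X$ with $f$ of class $C^1$. Then $\langle p,f'\rangle=0$.*

*Proof.* Choose definable $\vartheta(s,t)$ and $\hat p(s,t)$ with
$$\|\Phi(\vartheta)-f(s)\|+\|\hat p-p(s)\|+D(\vartheta,\hat p)\le t.$$
Apply (8) successively to the coordinates of $\vartheta$ and of $\Phi(\vartheta)-f$. On a subinterval and for small $t$, we obtain $\|\partial_sv\|\le C\|v\|$ for each block $v$, and $\|\partial_s\Phi(\vartheta)-f'\|\le Ct$. By the chain rule,
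$$|\langle\hat p,\partial_s\Phi(\vartheta)\rangle|\le CD(\vartheta,\hat p)\le Ct.$$
Letting $t\to0$ gives $\langle p,f'\rangle=0$ on the subinterval. Every interval contains such a subinterval, so the claim follows by continuity. ∎

*Proof of Proposition 4.6.* For an integer $R$ let $\mathcal Z_R=\mathcal Z\cap B(y,R)$. It suffices to prove (b) and (c) for each $\mathcal Z_R$. All exceptional sets below are then definable in $(X,y)$, so Fubini's theorem applies to them.

(a) Fix $X$, and consider the set of $y$ such that $(y,p)\in\mathcal K_X$ for some unit vector $p$. If this set is not null, then on some ball there is a definable $C^1$ selection $p(y)$. Lemma C.1, applied along segments, gives $p(y)=0$, which is absurd. For $y$ outside this set, (a) follows from compactness of the unit sphere and homogeneity of $D$ in $p$.

(b) By Lemma C.1, $\mathcal L$ has zero derivative along every definable $C^1$ curve in $\mathcal Z_R$. So it is constant on each of the finitely many connected manifolds that form $\mathcal Z_R$.

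Now fix $X$. Suppose that for a non-null set of $y$ there are $f_1,f_2\in\mathcal Z_R$ with equal losses and different gradients. On some ball we may choose them as definable $C^1$ functions of $y$. Lemma C.1 gives
$$\nabla_y\big[\Lambda(f_j(y)-y)\big]=-\nabla\Lambda(f_j(y)-y),\qquad j=1,2.$$
The left sides agree and the right sides do not, a contradiction.

(c) Suppose that the exceptional set is not null. Then it contains an open set, in which we pick $(X,y)$ satisfying (b). Let $\Gamma$ be a matrix near the identity with last row $(0,\dots,0,1)$, and replace each $\tilde x_i$ by $\Gamma\tilde x_i$. The new dataset is still exceptional.

The substitution $u_n\mapsto\Gamma^\top u_n$ is a bijection from its configurations to those of $X$. It preserves outputs and changes defects by bounded factors. So $\mathcal K_X$ and $\mathcal Z_R$ are unchanged. In particular, the finite set of gradients $p$ on $\mathcal Z_R\setminus\{y\}$ does not depend on $\Gamma$. These gradients are nonzero by the PL condition.

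Let $\chi_p=\|Q_p\|^2$, computed with the original inputs. It is nonzero by admissibility. Since the new dataset is exceptional, for some $p$ and $i$ a maximizer $w$ of $\chi_p(\Gamma^\top w)$ on the unit sphere has $u=\Gamma^\top w\in\tilde x_i^\perp$. The Lagrange condition gives
$$\Gamma^\top\Gamma\,\nabla\chi_p(u)=4\chi_p(u)\,u,\qquad\chi_p(u)>0.$$
Since $\nabla\chi_p$ is $3$-homogeneous, rescaling $u$ shows that every positive multiple of $\Gamma^\top\Gamma$ lies in
$$\mathcal B=\bigcup_{p,i}\big\{G=G^\top:G\nabla\chi_p(u)=u\text{ for some }u\in\tilde x_i^\perp\setminus\{0\}\big\}.$$
By the Cholesky factorization, these multiples fill a neighborhood of the identity in the symmetric matrices as $\Gamma$ varies.

On the other hand, $u$ ranges over a set of dimension $k$. For each $u$, the solutions $G$ form an affine space of codimension $k+1$ or the empty set. Thus the semialgebraic set $\mathcal B$ has positive codimension, a contradiction. ∎

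## Appendix D. Convergence for One Hidden Layer

Fix $(X,y)$ as in Proposition 4.6 with $\Pi y\ne0$. Under the hypotheses of Theorem 4.7, this excludes only a null set. Throughout, $m$ is large and $\sigma=m^{-1/2}$.

### D.1 The Initialization Event

Divide $\mathbb R^{k+1}$ into grid cubes of side $\varsigma=m^{-1/(4k+4)}$. We work on the events of Theorem 4.3 and Lemma B.1, intersected with the following two.

- **(E1)** $\max_n\|w_{0,n}\|\le C\sqrt{\log m}$, $\max_n\|a_{0,n}\|\le m^{-1/4}$ and $\sum_n(1+\|w_{0,n}\|)^4\le Cm$.
- **(E2)** Every grid cube inside $B(0,\sqrt{\log m})$ contains at least half its expected number of the points $w_{0,n}$.

Event (E1) follows from Gaussian tail bounds and the law of large numbers. In (E2) there are polynomially many cubes, each with expected count at least $cm^{1/4}$, so Chernoff's bound applies. After adjusting $\epsilon$, the intersection has probability at least $1-\epsilon$. The rest of the proof is deterministic.

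Let $\Omega=B(\theta_0,\varrho\sqrt m)$. Decrease $\varrho$ so that $\vartheta=(b,(a_n,w_n/\sqrt m)_n)$ is a configuration for every $\theta\in\Omega$. Put
$$r=\nabla\mathcal L(N_X(\theta)),\qquad\Xi=\phi_1\sqrt m\sum_ir_i\tilde x_i^\top,\qquad D(\theta)=D(\vartheta,r).$$
By (2),
$$\|\Xi\|+\|r\|\le C\sqrt m\,\|\nabla F(\theta)\|\quad\text{on }\Omega.\tag{9}$$
A GD step moves every neuron by $-\frac\alpha m\nabla V_t(a_n,w_n)$, where
$$V_t(a,w)=\langle a,\Xi_tw\rangle+\sum_i\langle a,r_{t,i}\rangle\,q_\sigma(\langle w,\tilde x_i\rangle).\tag{10}$$
By Lemma 3.1(a) and (9), for $t\le cm$ the iterates stay in $\Omega$ and satisfy
$$\|r_t\|\le C,\qquad\sum_{s<t}g_s^2\le C,\qquad\|\theta_t-\theta_0\|\le C\sqrt t,\qquad\sum_{s<t}\|\Xi_s\|\le C\sqrt{mt}.\tag{11}$$

**Lemma D.1.** *On $\Omega$ we have $D(\theta)\le C(1+\|\theta-\theta_0\|)\|\nabla F(\theta)\|$.*

*Proof.* Rescaling a block does not change its term in the defect, so we may use $w_n$ in place of $u_n$. By Cauchy-Schwarz, the blocks $b$ and $a_n$ contribute at most $\|A_2\|_F\|\nabla F\|$.

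If $\|w_n\|\ge2\|w_{0,n}\|$, then $\|w_n\|\le2\|w_n-w_{0,n}\|$. These blocks contribute at most $2\|\theta-\theta_0\|\|\nabla F\|$.

For the remaining blocks, (5), (9) and (10) give
$$\|\nabla_{w_n}F\|\le Cm^{-1/2}\|a_n\|(1+\|w_n\|)\|\nabla F\|.$$
By (E1) and Cauchy-Schwarz, they contribute at most $C\|A_2\|_F\|\nabla F\|$. Finally, $\|A_2\|_F\le C+\|\theta-\theta_0\|$. ∎

### D.2 Leaving Every Plateau

**Proposition D.2.** *For every $\delta>0$ there is $C_\delta$ such that, for large $m$, we have $F(\theta_t)\le\delta$ for some $t\le C_\delta m/\sqrt{\log m}$.*

*Proof.* Let $B$ be the constant bounding $F(\theta_0)$. By Proposition 4.6(b), the set
$$\mathcal P=\{(\mathcal L(f),\nabla\mathcal L(f)):f\in\mathcal Z,\ \delta\le\mathcal L(f)\le B\}$$
is finite, and its points have distinct first coordinates. Choose constants in Proposition 3.2 that work for $-Q_p$ for every gradient $p$ occurring in $\mathcal P$.

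Let $\eta'>0$ be small. The sublevel sets of $\mathcal L$ are compact. So, by the definition of $\mathcal Z$, there is $\Delta\in(0,1)$ such that any configuration with loss in $[\delta,B]$ and $D(\vartheta,\nabla\mathcal L)\le\Delta$ has $(\mathcal L,\nabla\mathcal L)$ within $\eta'$ of a point of $\mathcal P$.

Let $t_j=K^j\lceil C_1m/\sqrt{\log m}\rceil$ for $0\le j\le K$, where the integer $K$ and the constant $C_1\ge1$ will be chosen large. The constants $c,C$ below do not depend on $\eta'$, $K$ or $C_1$. Suppose, for a contradiction, that $F(\theta_{t_K})>\delta$.

**Step 1: the gradient of the loss is nearly constant.** For some $j<K$, the loss drops by at most $B/K$ between the steps $t_j$ and $T=t_{j+1}$. By Lemma D.1, (11) and (1),
$$\sum_{t_j\le t<T}D(\theta_t)^2\le CT/K.$$
Call a step $t$ good if $t_j\le t<T$ and $D(\theta_t)\le\Delta$. All but $CT/(K\Delta^2)$ of the steps $t<T$ are good.

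Take $\eta'$ small and then $K$ large, so that good steps exist and $2\eta'+B/K$ is less than every gap between loss values in $\mathcal P$. Then all good steps are near the same point of $\mathcal P$. If $p$ is its gradient and $K$ is large enough,
$$\frac1T\sum_{t<T}\|r_t-p\|\le2\eta'.\tag{12}$$

**Step 2: rescaling.** Put $\tau=\alpha T/m$, so that $\tau\ge\alpha C_1/\sqrt{\log m}$ and $\tau\to0$ as $m\to\infty$. For a neuron, let $z_t=\tau(a_t,w_t)$. By (6) and (10),
$$z_{t+1}=z_t+\frac1T\Big(Y_t(z_t)+O\big(\sigma\|z_t\|^3/\tau\big)\Big),\qquad Y_t=-\nabla\big[\tau\langle a,\Xi_tw\rangle+\langle a,Q_{r_t}(w)\rangle\big].$$
Let $E(a,w)=-\langle a,Q_p(w)\rangle$ and $P_s=Y_t-\nabla E$, where $t=\lfloor Ts\rfloor$. This field satisfies the Lipschitz condition of Proposition 3.2 with $\zeta(s)=C\|r_t-p\|+\tau\|\Xi_t\|$. By (11) and (12),
$$\int_0^1\zeta\le C\eta'+C\sqrt\tau\le\eta$$
if $\eta'$ is small and $m$ is large. Apply the proposition with $\nu=\lfloor c_*\log m\rfloor$, where $0<c_*\le\frac1{20}$ is fixed in the next step. We obtain a time $S$ and a set $W$.

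**Step 3: neurons follow the differential equation.** Consider a neuron whose initial weight $w_{0,n}$ lies in a grid cube that contains a point $w/\tau$ with $w\in W$. Let $z(s)$ be the solution starting at $(0,w)$, and let $e_t=\|z_t-z(t/T)\|$. By (E1), $e_0\le C\varsigma$.

Let $(t+1)/T\le s_\nu$. Consider the ball centered at $0$ whose radius exceeds by $1$ the maximum of $\|z(s)\|$ over $[t/T,(t+1)/T]$. Since $1/T=o(e^{-\nu})$, the field $Y_t$ is $\lambda_t$-Lipschitz on this ball, where
$$\lambda_t=\frac C{S-t/T}+\tau\|\Xi_t\|\ge1.$$
By (11) and $\|\Xi_t\|\le C\sqrt m$, we have $\sum_t\lambda_t/T\le C\nu$ and $\lambda_t/T\le m^{-1/3}$.

Within one step, $z(s)$ therefore moves by at most $Cm^{-1/3}e^\nu\le m^{-1/4}$. While $e_t\le1$, the error term of Step 2 is at most $C\sigma e^{3\nu}/\tau\le m^{-1/4}$. Hence
$$e_{t+1}\le(1+\lambda_t/T)\,e_t+2m^{-1/4}\lambda_t/T,$$
and so $e_t\le(e_0+2m^{-1/4})e^{C\nu}\le C\varsigma m^{Cc_*}$. Fix $c_*$ so small that the last expression tends to $0$. By induction, $e_t\le1$ for all $t\le Ts_\nu$.

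It follows that $z_t$ moves by at least $ce^\nu$ between the steps $\lfloor Ts_{\nu-1}\rfloor$ and $\lfloor Ts_\nu\rfloor$. The neuron itself moves at least as far, because $\tau\le1$. This takes at most $Cme^{-\nu}$ steps. By Cauchy-Schwarz, the squared increments of the neuron sum to at least $ce^{3\nu}/m$.

**Step 4: counting.** The set $W/\tau$ lies in $B(0,C/\tau)$. Choose $C_1$ so large that every grid cube meeting it lies in $B(0,\sqrt{c_*\log m})$. The Gaussian density on this ball is at least $cm^{-c_*/2}$, and the cubes have total volume at least $ce^{-3\nu/2}$. By (E2), Step 3 applies to at least $cm^{1-c_*/2}e^{-3\nu/2}$ neurons. Therefore
$$\alpha^2\sum_{t<T}g_t^2=\sum_{t<T}\|\theta_{t+1}-\theta_t\|^2\ge cm^{-c_*/2}e^{3\nu/2}\ge cm^{c_*}.$$
This contradicts (11) for large $m$. ∎

### D.3 Proof of Theorem 4.7

(i) Let $\delta>0$ be small, and let $t_*$ be the step given by Proposition D.2. By (11), there is $R=C'_\delta\sqrt m/(\log m)^{1/4}$ such that $1+\|\theta_t-\theta_0\|\le R$ for all $t\le t_*$. For large $m$, we have $B(\theta_{t_*},R)\subset\Omega$.

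At points of this ball with $F\le\delta$, the output is within $\delta_0$ of $y$. There the PL condition, Proposition 4.6(a) and Lemma D.1 give
$$c\sqrt F\le\delta_0\|r\|\le D(\theta)\le CR\,\|\nabla F\|,$$
with $c,C$ independent of $\delta$. So we may take $\omega=c/R$ in Lemma 3.1(b), and then $R'\le CR\sqrt\delta$. Fix $\delta$ so small that $R'\le R$.

The trajectory then stays in $B(\theta_0,2R)$ and converges, with
$$F(\theta_t)\le(1-c/R^2)^{t-t_*}F(\theta_0)\qquad(t\ge t_*).$$
Since $t_*\le CR^2$ and the loss is nonincreasing, this proves (i).

For the other parts, note that $\mathcal L(f)\ge c$ whenever $\|\Pi f\|\le\frac12\|\Pi y\|$. Since $\Pi$ annihilates affine label vectors, (5) gives, for every $\theta$,
$$\|\Pi N_X(\theta)\|\le\frac Cm\sum_n\|a_n\|\|w_n\|^2\le\frac Cm\|A_2\|_F\Big(\sum_n\|w_n\|^4\Big)^{1/2}.\tag{13}$$

(ii) By (5) and (10), step $s$ multiplies the norm of a neuron $(a,w)$ by at most $1+\frac\alpha m(\|\Xi_s\|+C\|(a,w)\|)$. Suppose that no neuron has doubled its norm before step $t$. By (E1) and (11), the product of these factors over $s<t$ is at most
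$$\exp\big(C\sqrt{t/m}+Ct\sqrt{\log m}/m\big).$$
This is less than $2$ for $t\le cm/\sqrt{\log m}$. By induction, no neuron doubles its norm in this period. Then (E1), (11) and (13) give $\|\Pi N_X(\theta_t)\|\le C(1+\sqrt t)/\sqrt m=o(1)$, so $F(\theta_t)\ge c$.

(iii) Put $\rho=\|\theta-\theta_0\|$. By (13) and (E1),
$$\|\Pi N_X(\theta)\|\le C(1+\rho)(\sqrt m+\rho^2)/m.$$
This is less than $\|\Pi y\|$ when $\rho\le cm^{1/3}$, so $N_X(\theta)\ne y$.

(iv) By (13) and (3),
$$\big\|\Pi\big(N_X(\theta_0)+\partial N_X(\theta_0)(\theta-\theta_0)\big)\big\|\le C(1+\rho)/\sqrt m.$$
So the linearized loss is at least $c$ when $\rho\le c\sqrt m$. The linearized objective satisfies (1) everywhere with the same $L$. By Lemma 3.1(a), its GD iterates need at least $cm$ steps to leave this ball. ∎
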